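# On Learnability without Tractable Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Every class with a computable agnostic learner lies in a class of finite VC-dimension over which empirical risk can be computably minimized. We ask whether polynomial-time learners are likewise explained by tractable relaxations. We count as a relaxation any test that accepts realizable samples, rejects randomly labeled samples of some polynomial size, and keeps accepting when examples are deleted. Proper learners for superclasses give such tests, and so do yes/no consistency oracles for partial concept classes of polynomial VC-dimension.

Assuming one-way functions, we construct a class that is agnostically learnable in polynomial time but has no polynomial-time test of this kind. The obstruction extends to approximate optimization of description lengths and marginal likelihoods. If, in addition, Clique has no randomized fixed-parameter algorithm, the boundary is exact: these tests always exist for classes efficiently learnable from boundedly many examples, and can fail to exist when that number grows, however slowly. Finally, the sample size of such tests can always be bounded by a fixed polynomial in that of the learner if and only if NP = RP.

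**Keywords:** PAC learning, improper learning, distinguishing problem, partial concept classes

## 1. Introduction

A standard way to learn a difficult class is to enlarge it. Fitting a 3-term DNF is NP-hard, but every such formula is a 3-CNF, and 3-CNFs are easy to fit (Pitt and Valiant, 1988). Agarwal et al. (2020, Conjecture 23) conjectured that enlargement accounts for all improper learning by computable learners. Building on Sterkenburg (2022), Delle Rose et al. (2023) proved this.

Agarwal et al. also introduced a weaker task, the *distinguishing problem*, which asks to tell realizable labels from random ones. Versions of this task are closely tied to efficient learning (Daniely et al., 2014; Vadhan, 2017). A distinguisher obtained by enlarging a class has an extra property: if it accepts a sample, it accepts every subsample. We call such distinguishers *hereditary*.

Heredity is not special to enlargement. It holds for the feasibility of any linear or semidefinite program in which each example contributes its own constraints. It also holds for realizability by a partial concept class, a setting in which empirical risk minimization can fail (Alon et al., 2021). Daskalakis and Golowich (2024) showed that a yes/no oracle for this realizability question suffices for efficient learning. One might therefore hope for a converse, which would be a very permissive polynomial-time form of the conjecture: every efficiently learnable class has an efficient hereditary distinguisher.

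Our main result refutes this, assuming one-way functions (Section 6). The counterexample has polynomial-time agnostic and mistake-bound learners (Section 5). Under an additional parameterized hardness assumption for Clique, its sample complexity can grow arbitrarily slowly with the input length. This is optimal, because bounded sample complexity always yields an efficient hereditary distinguisher (Section 4).

In our construction, examples carry shares of a key that determines the labels. Any $r$ examples at distinct positions spell out $r$ potential vertices of a graph, and they reveal the key unless these form a clique. For graphs without an $r$-clique, learning is therefore easy. For graphs with one, a large sample contains a hidden subsample whose labels look random. A hereditary distinguisher has to notice this subsample, and so it decides Clique.

Several ingredients have precedents. Decatur et al. (2000) put key material into examples to separate computational from statistical sample complexity, and Blanc et al. (2025) obtained such separations from NP-hardness. Hirahara (2022) used secret sharing to prove that finding short hypotheses is NP-hard. Garg et al. (2022) showed, under cryptographic assumptions, that efficient learners may need large models. Those results bound the samples or the description length of a learner. Ours concerns a class that is learned efficiently from few examples, and it excludes relaxations of every polynomial capacity. Our sharing scheme combines polynomial sharing (Shamir, 1979) with the idea of conditional disclosure of secrets (Gertner et al., 2000).

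## 2. Setup

### 2.1. General background

**Learning.** A class is a sequence $\mathcal H=(\mathcal H_n)$, where $\mathcal H_n$ consists of functions from $X_n=\{0,1\}^n$ to $\{0,1\}$. We write $L_D$ for the error under a distribution $D$ on $X_n\times\{0,1\}$. A sample is *realizable* if some member of the class fits it. A *partial* class may contain functions that are undefined at some points. Such a function fits a sample only if it is defined and correct at every sample point. A set is shattered if all its labelings are realizable, and VC-dimension is defined as usual.

**Definition 1 (Efficient learning)** *An efficient agnostic learner for $\mathcal H$ is a randomized algorithm that receives $n,\epsilon,\delta$ and an iid sample from $D$, always runs in time $\mathrm{poly}(n,1/\epsilon,1/\delta)$, and outputs a circuit $h$ such that*
$$L_D(h)\le \min_{c\in\mathcal H_n}L_D(c)+\epsilon$$
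*with probability at least $1-\delta$. An efficient learner needs to meet this error guarantee only when the minimum is zero. It learns from $k(n)$ examples if that many suffice, in this case, for $\epsilon=\delta=1/16$. It is proper if, under every $D$, its output lies in $\mathcal H_n$ with probability at least $1-\delta$.*

Sample bounds $k(n)$ are positive, polynomially bounded, and computable in time $\mathrm{poly}(n)$. We call $k$ *admissible* if it is also nondecreasing and $k(n)\le n$.

**Complexity.** We use two assumptions.

- **OWF:** There are one-way functions secure against polynomial-size circuits.
- **CLQ:** For no computable $g$ does a bounded-error randomized algorithm decide, in time $g(r)N^{O(1)}$, whether an $N$-vertex graph has an $r$-clique. This is the randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$ (Downey and Fellows, 1995).

OWF yields polynomial-time pseudorandom functions $f_s:\{0,1\}^\ell\to\{0,1\}$, with $s\in\{0,1\}^\ell$ (Goldreich et al., 1986; Håstad et al., 1999). For uniform $s$, their values at polynomially many fixed distinct inputs cannot be distinguished from uniform bits by polynomial-size circuits, except with negligible advantage. OWF also implies $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The inclusion $\mathrm{NP}\subseteq\mathrm{BPP}$ is equivalent to $\mathrm{NP}=\mathrm{RP}$ (Ko, 1982).

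**List decoding.** We use the following consequence of Sudan (1997). Given at most $m$ distinct pairs in $\mathbb F\times\mathbb F$, one can list all polynomials of degree less than $k$ passing through at least $2\sqrt{km}+k$ of them, in randomized time $\mathrm{poly}(m,k,\log|\mathbb F|)$.

### 2.2. Hereditary distinguishers

In the following definitions, a sample is a subset of $X_n\times\{0,1\}$.

**Definition 2 (Hereditary distinguisher)** *Let $p(S)$ be the probability that a randomized algorithm accepts the sample $S$. The algorithm is a distinguisher for $\mathcal H$ with threshold $M(n)$ if:*

- **(D1)** *$p(S)\ge0.9$ for every $\mathcal H_n$-realizable $S$;*
- **(D2)** *for every set $W$ of $M(n)$ points, $\mathbb E_y\,p(W,y)\le0.1$, where $y$ is a uniformly random labeling of $W$.*

*It is hereditary if also:*

- **(D3)** *$p(T)\ge p(S)-0.1$ whenever $T\subseteq S$.*

*It is efficient if it runs in time $\mathrm{poly}(n,|S|)$.*

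Conditions (D1) and (D2) adapt Definition 21 of Agarwal et al. (2020). The slack in (D3) accommodates bounded-error algorithms.

**Lemma 3** *Suppose $\mathcal H_n\subseteq\mathcal G_n$ for all $n$. Then $\mathcal H$ has an efficient hereditary distinguisher with polynomial threshold in each of these cases:*

1. *$\mathcal G$ is a total or partial class of polynomial VC-dimension, and $\mathcal G$-realizability is decidable in bounded-error polynomial time.*
2. *$\mathcal G$ has an efficient proper learner.*

**Proof** In the first case, reduce the error of the decision algorithm to $0.01$. This gives (D1). It also gives (D3), since subsets of realizable samples are realizable. Let $d$ bound the VC-dimension and put $M=20(d+1)$. By Sauer's lemma (Sauer, 1972), at most $\sum_{i\le d}\binom Mi<0.01\cdot2^M$ labelings of any $M$ points are realizable. This gives (D2).

In the second case, $\mathcal G$ has polynomial VC-dimension because it has polynomial sample complexity (Blumer et al., 1989). Following Pitt and Valiant (1988), run the learner on the uniform distribution over $S$, with $\epsilon=1/(2|S|)$ and $\delta=0.01$. Accept if its output fits $S$. This decides $\mathcal G$-realizability with error at most $0.01$, so the first case applies. ■

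We also consider objectives that can only be optimized approximately.

**Definition 4 (Tractable score)** *A score assigns to each sample a value $V(S)\in[0,\infty]$, with $V(T)\le V(S)$ whenever $T\subseteq S$. It is a tractable score for $\mathcal H$ if there are constants $c\ge1$ and $0\le\beta<1/3$ such that, for all large $n$:*

- **(V1)** *$V(S)\le n^c$ for every $\mathcal H_n$-realizable $S$;*
- **(V2)** *for every set $W$ of points, $V(W,y)\ge |W|/n^c-n^c$ for at least a $0.9$ fraction of its labelings $y$;*
- **(V3)** *a randomized polynomial-time algorithm, on every $S$, outputs with probability at least $0.99$ a value $\widetilde V(S)$ satisfying*
$$V(S)\le\widetilde V(S)\le n^c|S|^\beta\,(V(S)+1).$$

**Remark 5** The optimum of any objective consisting of a nonnegative regularizer and a sum of nonnegative per-example losses is a score. Condition (V2) says that fitting noise is expensive, and it often holds automatically.

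For example, let $\pi$ be any prior over probabilistic predictors, and set
$$V(S)=-\log_2\int\prod_{(x,y)\in S}p_\theta(y\mid x)\,d\pi(\theta).$$
This is a score. Since $\sum_y2^{-V(W,y)}=1$, at most a $1/16$ fraction of labelings have $V(W,y)\le|W|-4$. The same argument, with Kraft's inequality, applies to two-part description lengths with logarithmic loss. For these scores, tractability only asks that the class have small cost and that the optimum be roughly computable.

## 3. Summary of Results

The table describes efficient hereditary distinguishers for efficiently learnable classes. Here $\eta,\gamma\in(0,1)$ are arbitrary constants.

| Examples used by the learner | Assumption | Hereditary distinguisher | Result |
|---|---|---|---|
| $O(1)$ | none | exists with threshold $O(1)$ | Theorem 7 |
| $k(n)$ | NP = RP | exists with threshold $O(k(n))$ | Theorem 7 |
| $O(n^\eta)$ | NP ≠ RP | need not exist with threshold $n^{1-\gamma}$ | Theorem 17 |
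| $O(n^\eta)$ | OWF | need not exist with any polynomial threshold | Theorem 14 |
| $O(k(n))$, for any unbounded admissible $k$ | OWF and CLQ | need not exist with any polynomial threshold | Theorem 14 |

All the counterexamples are efficiently agnostically learnable. Those in the last two rows also have no tractable score. Without (D3) there is no obstruction: Lemma 6 always gives an efficient distinguisher with threshold $O(k(n))$.

## 4. Bounded Sample Size

We begin with a quantitative version of the computable No-Free-Lunch argument (Agarwal et al., 2020, Lemma 19).

**Lemma 6** *Suppose $\mathcal H$ is efficiently learnable from $k=k(n)$ examples. Let $M$ be the least power of two that is at least $1000k$. There is a polynomial-time test $R(T,\rho)$, for $M$-element samples $T$ and strings $\rho$ of length $\mathrm{poly}(n)$, with the following property. With probability at least $0.99$ over $\rho$, it accepts every realizable $T$ and at most a $0.01$ fraction of the labelings of every set of $M$ points.*

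**Proof** Let $e(T)$ be the learner's expected error when trained on $k$ examples from the uniform distribution over $T$ and evaluated on that distribution. If $T$ is realizable, then $e(T)\le1/8$.

Now fix $M$ points and label them at random. Condition on the training positions, their labels, and the learner's coins. At least $0.999M$ labels remain independent and uniform. By Hoeffding's inequality, the error is below $1/3$ with probability at most $e^{-50}$. By Markov's inequality, for all but a $4e^{-50}$ fraction of labelings, the error is at least $1/3$ with probability at least $3/4$. For those labelings, $e(T)\ge1/4$.

The test uses $\rho$ to estimate $e(T)$ within $1/20$, with failure probability at most $2^{-(n+1)M}/100$. Polynomially many runs suffice. It accepts if the estimate is below $3/16$. A union bound over all $T$ finishes the proof. ■

**Theorem 7** *If $\mathcal H$ is efficiently learnable from $k(n)$ examples, then it has a hereditary distinguisher with threshold $O(k(n))$ and running time $|S|^{O(k(n))}\mathrm{poly}(n)$. It has an efficient one with the same threshold if $k$ is bounded or if $\mathrm{NP}=\mathrm{RP}$.*

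**Proof** Draw $\rho$, and accept $S$ if $R(T,\rho)$ accepts every $M$-element subset $T\subseteq S$. Lemma 6 shows that realizable samples are accepted with probability at least $0.99$, and that the expectation in (D2) is at most $0.02$. For each fixed $\rho$, acceptance is closed under deletion. Exhaustive search gives the stated running time.

For fixed $\rho$, the existence of a rejected subset is an NP question. If $\mathrm{NP}=\mathrm{RP}$, it can be answered in polynomial time with error $0.01$. Conditions (D1)–(D3) still hold. ■

## 5. A Class That Is Easy to Learn

### 5.1. Shares that spell a clique

An *instance* is a tuple $I=(G,r,\mathbb F,\ell,C)$ consisting of:

- a simple graph $G$ with $N$ vertices and at least one edge, and an integer $2\le r\le N$;
- a field $\mathbb F=\mathbb F_{2^t}$ with $2^t\ge N$, specified by an irreducible polynomial;
- an integer $\ell\ge1$ and a circuit $C:\{0,1\}^\ell\times\mathbb F\to\{0,1\}$.

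Order $\mathbb F$ by binary encodings. Identify the vertices with its first $N$ elements, and let $b_1,\dots,b_r$ be its first $r$ elements. Put
$$J=\{(i,j,v,w):1\le i<j\le r,\ \ v\text{ and }w\text{ are adjacent in }G\}.$$

A *sharing* $\kappa$ consists of a bit $s$ and, for each $e\in J$, a bit $z_e$ and a polynomial $p_e\in\mathbb F[x]$ of degree less than $r$. We require
$$p_e(b_i)=z_ev,\qquad p_e(b_j)=z_ew\qquad\text{for every }e=(i,j,v,w)\in J,\tag{1}$$
and
$$\sum_{(v,w):\,(i,j,v,w)\in J}z_{(i,j,v,w)}=s\pmod 2\qquad\text{for every }i<j.\tag{2}$$
These equations are linear over $\mathbb F_2$, so the sharings form an $\mathbb F_2$-vector space $\mathcal K$. The *share* of $\kappa$ at $(a,u)\in\mathbb F^2$ is
$$\sigma_\kappa(a,u)=\big(p_e(a)+z_eu\big)_{e\in J}.$$
It is $\mathbb F_2$-linear in $\kappa$. We call $a$ the *position*. A polynomial $q$ of degree less than $r$ *spells a clique* if $q(b_1),\dots,q(b_r)$ are pairwise adjacent vertices.

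**Lemma 8** *Let $q\in\mathbb F[x]$ have degree less than $r$.*

1. *If $q$ does not spell a clique, then a sharing is determined by its shares at any $r$ distinct points of the form $(a,q(a))$.*
2. *If $q$ spells a clique, then some sharing $\kappa^*$ with $s=1$ has share zero at every point $(a,q(a))$.*

**Proof** For the first claim, by linearity it suffices to consider a sharing whose $r$ shares vanish. Each polynomial $p_e+z_eq$ then has $r$ roots, so $p_e=z_eq$. If $z_e=1$ for $e=(i,j,v,w)$, equation (1) gives $(v,w)=(q(b_i),q(b_j))$. Thus each sum in (2) has at most one nonzero term.

If $s=1$, every sum has such a term, and $q$ spells a clique. Hence $s=0$. It follows that every $z_e$ is zero, and therefore so is every $p_e$.

For the second claim, set $z_e=1$ exactly for the indices $e=(i,j,q(b_i),q(b_j))$, and set $p_e=z_eq$. Then (1) and (2) hold with $s=1$. All the stated shares vanish, since the field has characteristic two. ■

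A *key* is a tuple $K\in\mathcal K^\ell$. Its *secret* $s(K)\in\{0,1\}^\ell$ lists the bits $s$ of its components. Concatenating their shares gives
$$\sigma_K(a,u)=P_K(a)+uZ_K\in\mathbb F^L,\qquad L=\ell|J|,\tag{3}$$
where $Z_K\in\{0,1\}^L$ and $P_K$ is a vector of polynomials of degree less than $r$.

Any $r$ pairs $(a,u)$ with distinct positions lie on a polynomial of degree less than $r$. So if $G$ has no $r$-clique, the shares at any $r$ distinct positions determine $K$. Gaussian elimination finds it in polynomial time.

### 5.2. The class and its learners

Domain points encode tuples $(I,a,u,Y)$ with $Y\in\mathbb F^L$. Fix a standard injective encoding with padding. We say that $I$ *fits* $n$ if all its tuples have $n$-bit encodings.

**Definition 9** *Let $c_{I,K}$ be the indicator function of*
$$\big\{(I,a,u,\sigma_K(a,u)):\ a,u\in\mathbb F,\ C(s(K),a)=1\big\}.$$
*For admissible $k$, the class $\mathcal H^k_n$ consists of the zero function and all $c_{I,K}$ such that $I$ fits $n$, $r\le k(n)$, and $G$ has no $r$-clique.*

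By (3), the positive points of a concept at any one position form either the empty set or a line parametrized by $u$. Two distinct positive points at that position determine the line.

**Theorem 10** *The class $\mathcal H^k$ has a deterministic polynomial-time online learner that makes fewer than $2k(n)$ mistakes on every realizable sequence. In particular, it is efficiently learnable from $O(k(n))$ examples.*

**Proof** The learner stores the positive examples on which it errs. They all have the same instance $I$. While they occupy fewer than $r$ positions, it predicts 1 exactly on the stored points and on the lines determined by two stored points at the same position. Once they occupy $r$ positions, it recovers $K$ and predicts with $c_{I,K}$.

It never makes a false positive prediction. Before recovering $K$, it errs at most twice per position, and afterwards it never errs. This gives at most $2r-1$ mistakes. An efficient learner with mistake bound $B$ yields an efficient PAC learner using $O((B+\log(1/\delta))/\epsilon)$ examples (Littlestone, 1989). ■

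In the agnostic case, we do not know which examples carry correct shares. Trying all $r$-tuples takes too long when $r$ is unbounded. We instead find the correct shares by list decoding a random projection.

**Theorem 11** *The class $\mathcal H^k$ is efficiently agnostically learnable, with sample complexity*
$$\widetilde O\big(k(n)/\epsilon^4+\log(1/\delta)/\epsilon^2\big).$$

**Proof** Write $k=k(n)$. Take a sample of size $m\ge k$ and put $A=\lceil2\sqrt{km}\rceil+k$. The zero function is always a candidate. For each instance $I$ occurring in the sample with $r\le k$, the learner generates two further kinds of candidates. It returns a candidate of least empirical error.

*Unions of pieces.* A piece is either a sample point with instance $I$, or the line through two such points with equal $a$ and different $u$. Consider unions of at most $A$ pieces at distinct positions. Such pieces are disjoint, so an empirically best union is easy to find. At each position, choose a piece maximizing the number of positive examples covered minus the number of negative examples covered. Then keep up to $A$ pieces with the largest positive values.

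*Decoded keys.* Choose an extension field $\mathbb F'$ of $\mathbb F$ with at least $4m$ elements, and an $\mathbb F_2$-subspace $\Lambda\subseteq\mathbb F'$ with $2m\le|\Lambda|<4m$. Repeat the following $m$ times.

1. Draw $\lambda$ uniformly from $\Lambda^L$.
2. For each $z\in\Lambda$, map the sample points with instance $I$ to the pairs $(a,\langle\lambda,Y\rangle+zu)$. List the polynomials of degree less than $k$ passing through at least $A$ distinct pairs.
3. For each listed polynomial, choose $r$ sample points at distinct positions whose pairs lie on it. If exactly one key $K'$ has the shares carried by these points, add $c_{I,K'}$ as a candidate.

All of this takes time $\mathrm{poly}(n,m)$.

Fix an empirical risk minimizer in $\mathcal H^k_n$. We show that some candidate is at least as good, except with probability $2^{-m}$. We may assume the minimizer is $c_{I,K}$. Let $U$ be the set of sample points $(I,a,u,Y)$ with $Y=\sigma_K(a,u)$.

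Suppose $U$ occupies fewer than $A$ positions. At each of them with $C(s(K),a)=1$, take the single point of $U$ there, or the line through two of them if there are several. The resulting union agrees with $c_{I,K}$ on the sample.

Otherwise, consider one repetition. Set
$$z=\langle\lambda,Z_K\rangle\in\Lambda,\qquad p=\langle\lambda,P_K\rangle\in\mathbb F'[x].$$
For this $z$, the pair of a sample point lies on $p$ exactly when
$$\langle\lambda,\,Y+\sigma_K(a,u)\rangle=0.$$
This holds throughout $U$, so $p$ is listed. For a point outside $U$, the second vector has a nonzero coordinate, and equality holds with probability at most $1/|\Lambda|\le1/(2m)$. Hence, with probability at least $1/2$, step 3 uses only points of $U$ for $p$. In that event it recovers $K$, by Lemma 8. The $m$ repetitions give the claim.

It remains to bound the generalization error, using the usual compression argument (Littlestone and Warmuth, 1986). Each candidate is determined by its kind and at most $2A$ sample points. There are at most $2(m+1)^{2A}$ such descriptions by sample indices. The hypothesis specified by each description is independent of the remaining examples. Hoeffding's inequality and a union bound show that, with probability at least $1-\delta/3$, the empirical and true errors of all candidates differ by
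$$O\Big(\sqrt{(A\log m+\log(1/\delta))/m}\Big).$$
The same bound holds, with the same probability, for a fixed minimizer of $L_D$ in $\mathcal H^k_n$. Since $A=O(\sqrt{km})$, the stated sample size suffices. ■

## 6. No Tractable Relaxation

Fix an instance $I$ that fits $n$. Its graph may now contain a clique. Draw $K$ uniformly from $\mathcal K^\ell$, and form
$$S_K=\Big\{\big((I,a,u,\sigma_K(a,u)),\ C(s(K),a)\big):a,u\in\mathbb F\Big\}.$$
This sample has $|\mathbb F|^2$ elements. It can be generated in time $\mathrm{poly}(n,|\mathbb F|)$ without knowing whether $G$ has a clique.

**Lemma 12**

1. *If $r\le k(n)$ and $G$ has no $r$-clique, then $S_K$ is $\mathcal H^k_n$-realizable.*
2. *Suppose $q$ spells a clique and $M\le|\mathbb F|$. Let $T_K\subseteq S_K$ consist of the examples with $u=q(a)$ at the first $M$ positions. Then $s(K)$ is uniform and independent of the set $W_K$ of unlabeled points of $T_K$.*

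**Proof** In the first case, $c_{I,K}$ belongs to the class and fits $S_K$.

In the second, add the sharing $\kappa^*$ from Lemma 8 to any chosen components of $K$. This preserves the uniform distribution on keys and leaves $W_K$ unchanged. It flips exactly the chosen bits of $s(K)$. Thus, conditional on $W_K$, all secrets are equally likely. ■

**Lemma 13** *Let $k$ be admissible, and suppose one of the following holds.*

1. *$\mathcal H^k$ has an efficient hereditary distinguisher with threshold at most $n^{1-\gamma}$ for all large $n$, where $\gamma>0$.*
2. *OWF holds, and $\mathcal H^k$ has an efficient hereditary distinguisher with polynomial threshold.*
3. *OWF holds, and $\mathcal H^k$ has a tractable score.*

*Then a bounded-error polynomial-time algorithm decides, given an $N$-vertex graph and $r\le k(N)$, whether the graph has an $r$-clique.*

**Proof** We may assume that $N$ is large, $r\ge2$, and the graph has an edge. In each case we complete the input to an instance fitting some $n\ge N$, so that $r\le k(n)$. We then generate $S_K$. If an $r$-clique exists, interpolation gives a polynomial spelling it. We use that polynomial only in the analysis, to define $T_K$.

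*Case 1.* Choose an integer $d\ge1$ with $(d+5)(1-\gamma)\le d$. Put $\ell=N^d$ and $t=\lceil\log_2\ell\rceil$. Let $C(s,a)$ be $s_i$ if $a$ is the $i$th field element and $i\le\ell$, and zero otherwise. Since $|J|\le N^4$, the instance fits $n=N^{d+5}$. The threshold $M=M(n)$ is at most $\ell$.

Run the distinguisher on $S_K$. If there is no clique, it accepts with probability at least $0.9$, by (D1). If there is a clique, Lemma 12 shows that the labels of $T_K$ are uniform conditional on $W_K$. By (D3) and (D2),
$$\mathbb E\,p(S_K)\le\mathbb E\,p(T_K)+0.1\le0.2.$$

*Case 2.* Put $\ell=N$ and $C(s,a)=f_s(a)$, padding $a$ with zeros. There is a constant $d$ such that the instance fits $n=N^d$ for every allowed $t\le N$. Suppose $M(n)\le n^c$, where $c\ge1$, and choose $t=\lceil c\log_2n\rceil$. For large $N$ we have $t\le N$, and $S_K$ has polynomial size.

Again run the distinguisher on $S_K$. If there is no clique, it accepts with probability at least $0.9$.

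If there is a clique, condition on $W_K$. The labels of $T_K$ are then the values of $f_s$ at $M(n)$ fixed distinct inputs, for a uniform $s$. With $W_K$ hardwired, the distinguisher is a randomized polynomial-size circuit acting on these labels. Pseudorandomness and (D2) give $\mathbb E\,p(T_K)\le0.11$. Because security is against circuits, this holds for all graphs with an $r$-clique once $N$ is large. By (D3), $\mathbb E\,p(S_K)\le0.21$.

*Case 3.* Choose $\ell,C,n$ as in Case 2. We may take the constant $c$ of Definition 4 to be an integer and $\beta$ to be rational. For $M=2^t$, define
$$\tau=2n^{2c}\lceil M^{2\beta}\rceil,\qquad \tau'=n^c\lceil M^\beta\rceil(\tau+1).$$
Then $\tau'=O(n^{3c}M^{3\beta})$. Since $3\beta<1$, we can choose $t=O(\log n)$ so that $M\ge N$ and
$$\tau'<M/n^c-n^c.$$
Answer "no clique" exactly when $\widetilde V(S_K)\le\tau$.

If there is no clique, (V1), (V3), and $|S_K|=M^2$ show that this happens with probability at least $0.99$.

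Suppose there is a clique. For uniform labels on $W_K$, conditions (V2) and (V3) give $\Pr[\widetilde V\le\tau']\le0.11$. By pseudorandomness, as in Case 2,
$$\Pr[\widetilde V(T_K)\le\tau']\le0.12.$$
If $V(T_K)\le\tau$, a successful approximation is at most $\tau'$. Hence $\Pr[V(T_K)\le\tau]\le0.13$. Finally, $V(T_K)\le V(S_K)$, so (V3) gives $\Pr[\widetilde V(S_K)\le\tau]\le0.14$. ■

We can now state the main result.

**Theorem 14** *Assume OWF, and let $k$ be admissible. Suppose either that $k(n)\ge n^\eta$ for some $\eta>0$ and all large $n$, or that $k$ is unbounded and CLQ holds. Then:*

1. *$\mathcal H^k$ is efficiently learnable from $O(k(n))$ examples, and is efficiently agnostically learnable.*
2. *$\mathcal H^k$ has no efficient hereditary distinguisher with polynomial threshold.*
3. *$\mathcal H^k$ has no tractable score.*

**Proof** The first claim follows from Theorems 10 and 11. If either of the others fails, Lemma 13 gives a polynomial-time algorithm for Clique on inputs with $r\le k(N)$.

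If $k(n)\ge n^\eta$, any input can be brought into this range by adding polynomially many isolated vertices. Then $\mathrm{NP}\subseteq\mathrm{BPP}$, contradicting OWF.

If $k$ is unbounded, use the algorithm when $r\le k(N)$. Otherwise $N$ is bounded by a computable function of $r$, and we use exhaustive search. This contradicts CLQ. ■

Combining this with Lemma 3 gives the following.

**Corollary 15** *Under the assumptions of Theorem 14, no total or partial class containing $\mathcal H^k$ has both polynomial VC-dimension and a bounded-error polynomial-time realizability test. Moreover, no class containing $\mathcal H^k$ has an efficient proper learner in the sense of Definition 1.*

Theorems 7 and 14 also locate the boundary.

**Corollary 16** *Assume OWF and CLQ, and let $k$ be admissible. Every class efficiently learnable from $O(k(n))$ examples has an efficient hereditary distinguisher with polynomial threshold if and only if $k$ is bounded.*

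If we compare the threshold with the learner's sample size, rather than with the input length, cryptography is unnecessary.

**Theorem 17** *The following are equivalent.*

1. *$\mathrm{NP}=\mathrm{RP}$.*
2. *There is a constant $c\ge1$ such that, for every $k$, every class efficiently learnable from $k(n)$ examples has an efficient hereditary distinguisher with threshold $O(k(n)^c)$.*
3. *For some rational $\eta,\gamma\in(0,1)$, the class $\mathcal H^k$ with $k(n)=\lceil n^\eta\rceil$ has an efficient hereditary distinguisher with threshold at most $n^{1-\gamma}$ for all large $n$.*

**Proof** Theorem 7 shows that (1) implies (2), with $c=1$. Given (2), choose a rational $0<\eta\le1/(3c)$. Theorem 10 then gives (3) with $\gamma=1/2$. Given (3), Lemma 13 and padding with isolated vertices put Clique in BPP. This implies (1). ■

**Remark 18** The concepts in $\mathcal H^k$ are efficiently evaluable, and their descriptions form a decidable set. Recognizing a description, however, requires checking that a graph has no $r$-clique. If injective one-way functions exist, this can be avoided for $k(n)=\lceil n^\eta\rceil$.

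Let $g$ be such a function. For $b\in\{0,1\}$, define
$$L_b=\{(1^{|x|},g(x),i):x_i=b\}.$$
These are disjoint NP languages, and separating them in BPP would invert $g$. Fix a reduction from $L_1$ to Clique, padded so that $r\le k(N)$ and $N$ is at least the input length. Keep only the concepts whose pair $(G,r)$ comes from an input in $L_0$. Include that input and its witness in the description.

This subclass has polynomial-time recognizable descriptions and inherits both learners. The proof of Lemma 13 uses (D1) and (V1) only for the graph it is given. A hereditary distinguisher or score of the kinds excluded by Theorem 14 would therefore separate $L_0$ from $L_1$. So all three conclusions of that theorem hold for the subclass.

## 7. Conclusion and Future Work

For computable agnostic learners, a class can always be replaced by a relaxation that is easy to fit. Assuming one-way functions, this fails for polynomial-time learners. It fails even if the relaxation may be partial, may answer only yes or no, or may be optimized only approximately in the sense of Definition 4.

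This is compatible with the theorem of Schapire (1990) that efficient learners yield efficient compression of realizable samples. Our learners also work by compression: a few examples tell them which hypotheses to consider. Deleting those examples can make the rest of a sample computationally impossible to fit with a short hypothesis, and a hereditary test cannot accommodate this.

Our lower bounds use the behavior of a relaxation on unrealizable samples. They do not exclude learners that are required to be proper only on realizable data. The class is also designed for the proof, and it would be valuable to find a natural class with the same behavior. Finally, Theorem 7 shows that $\mathrm{NP}\ne\mathrm{RP}$ is necessary to exclude all polynomial thresholds, while Theorem 14 shows that one-way functions suffice. We do not know whether $\mathrm{NP}\ne\mathrm{RP}$ alone suffices.

## References

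Sushant Agarwal, Nivasini Ananthakrishnan, Shai Ben-David, Tosca Lechner, and Ruth Urner. On learnability with computable learners. In *ALT*, 2020.

Noga Alon, Steve Hanneke, Ron Holzman, and Shay Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

Guy Blanc, Caleb Koch, Carmen Strassle, and Li-Yang Tan. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.

Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

Amit Daniely, Nati Linial, and Shai Shalev-Shwartz. From average case complexity to improper learning complexity. In *STOC*, 2014.

Constantinos Daskalakis and Noah Golowich. Is efficient PAC learning possible with an oracle that responds "yes" or "no"? In *COLT*, 2024.

Scott Decatur, Oded Goldreich, and Dana Ron. Computational sample complexity. *SIAM Journal on Computing*, 29(3), 2000.

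Valentino Delle Rose, Alexander Kozachinskiy, Cristóbal Rojas, and Tomasz Steifer. Find a witness or shatter: the landscape of computable PAC learning. In *COLT*, 2023.

Rod G. Downey and Michael R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141, 1995.

Sanjam Garg, Somesh Jha, Saeed Mahloujifar, Mohammad Mahmoody, and Mingyuan Wang. Overparameterization from computational constraints. In *NeurIPS*, 2022.

Yael Gertner, Yuval Ishai, Eyal Kushilevitz, and Tal Malkin. Protecting data privacy in private information retrieval schemes. *Journal of Computer and System Sciences*, 60(3), 2000.

Oded Goldreich, Shafi Goldwasser, and Silvio Micali. How to construct random functions. *Journal of the ACM*, 33(4), 1986.

Johan Håstad, Russell Impagliazzo, Leonid A. Levin, and Michael Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4), 1999.

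Shuichi Hirahara. NP-hardness of learning programs and partial MCSP. In *FOCS*, 2022.

Ker-I Ko. Some observations on the probabilistic algorithms and NP-hard problems. *Information Processing Letters*, 14(1), 1982.

Nick Littlestone. From on-line to batch learning. In *COLT*, 1989.

Nick Littlestone and Manfred K. Warmuth. Relating data compression and learnability. Technical report, University of California, Santa Cruz, 1986.

Leonard Pitt and Leslie G. Valiant. Computational limitations on learning from examples. *Journal of the ACM*, 35(4), 1988.

Norbert Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1), 1972.

Robert E. Schapire. The strength of weak learnability. *Machine Learning*, 5(2), 1990.

Adi Shamir. How to share a secret. *Communications of the ACM*, 22(11), 1979.

Tom F. Sterkenburg. On characterizations of learnability with computable learners. In *COLT*, 2022.

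Madhu Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *Journal of Complexity*, 13(1), 1997.

Salil Vadhan. On learning vs. refutation. In *COLT*, 2017.
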